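# On coupling random colourings with limited look-ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frieze and Vera sampled $q$-colourings of locally sparse graphs, for $q/\Delta>\alpha\approx1.763$, by coupling the Glauber dynamics with a stationary copy. We ask how far this method can be taken when the coupling may depend on the future. Run the dynamics in continuous time, and allow the copies to be coupled arbitrarily within successive intervals of length $\tau$. Fix $0<\epsilon\le1/20$, let $q=\lceil(1+\epsilon)\Delta\rceil$, and let $G$ be any $\Delta$-regular graph on $n$ vertices whose girth $g$ and ratio $\Delta/\ln n$ are sufficiently large. We show that if $\tau\le1/(6\epsilon)$ then, with high probability, every such coupling takes time $\exp(\Delta^{g/20})$ or more. This is sharp up to the constant: if also $\Delta\ge\ln^8n$, then $\tau=C_0/\epsilon$ permits coupling in time $O(\ln n)$. We also give bipartite graphs on which one-step contraction of the Hamming distance fails below $\alpha$.

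**Keywords:** Colourings, Markov Chains, Non-Markovian Coupling, Lower Bounds

## 1 Introduction

Coupling has long been the main tool for analysing Markov chains on the set $\mathcal Q$ of proper $q$-colourings of a graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta$. Jerrum [13] used it for $q>2\Delta$, and Vigoda [17] for $q>11\Delta/6$. Other methods have now gone further. Boban et al. [1] prove mixing in $O(n\ln n)$ steps when $q\ge(1+\epsilon)\Delta$ and $\Delta$ is large, and Mizgerd [15] proves polynomial mixing for all $q\ge\Delta+2$. It remains to understand what a coupling must do to work so close to $\Delta$.

We study the heat bath *Glauber dynamics* in continuous time. Every vertex has a Poisson clock of rate one. When it rings, the vertex takes a uniformly random colour from those absent from its neighbourhood. One unit of time thus corresponds to $n$ steps. We write $P_t$ for the transition kernel and $\pi$ for the uniform distribution on $\mathcal Q$.

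For graphs of large degree and girth, Dyer and Frieze [5] reached $q/\Delta>\alpha\approx1.763$, where $\alpha=e^{1/\alpha}$, and Molloy [16] reached $1.489$. Hayes and Vigoda [11] introduced the device of taking one copy to be stationary. With it, Frieze and Vera [8] obtained the constant $\alpha$ for all *locally sparse* graphs with $\Delta\ge c_1\ln n$. These are the graphs in which every neighbourhood has average degree much smaller than $\Delta$. All of these couplings are Markovian. The coupling that reaches $(1+\epsilon)\Delta$ at large girth is not. It was proposed by Hayes and Vigoda [10] and completed by Jain, Mizgerd and Vigoda [12], for the Metropolis chain. It treats $C(\epsilon)n$ steps at a time, and the theorem in [12] leaves $C(\epsilon)$ unspecified.

Less is known in the negative direction. Kumar and Ramesh [14] showed that Markovian couplings can be exponentially slow for the Jerrum–Sinclair chain on matchings. Chen et al. [3] showed that $11/6$ is a barrier for worst-case one-step Hamming contraction of Vigoda's chain. Mizgerd [15] constructs bipartite graphs whose relaxation time, in our units, is at least of order $1/\epsilon$. This limits the rate at which a coupling can contract, but does not prevent it from succeeding in time $O(\ln n)$.

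Here we determine how much of the future a coupling has to see. A coupling $(X_t,Y_t)$ has *look-ahead* $\tau$ if $(X_{i\tau},Y_{i\tau})_{i\ge0}$ is adapted to a filtration $(\mathcal F_i)$ such that, given $\mathcal F_i$, the laws of $X_{(i+1)\tau}$ and $Y_{(i+1)\tau}$ are $P_\tau(X_{i\tau},\cdot)$ and $P_\tau(Y_{i\tau},\cdot)$. Nothing else is required. A Markovian coupling has look-ahead $\tau$ for every $\tau$. Path coupling [2] applied to $P_\tau$, in any metric, produces a coupling with look-ahead $\tau$. The *coupling time* is the first multiple of $\tau$ at which the copies agree.

**Theorem 1.1** *There is an absolute constant $C_0$ such that for each $0<\epsilon\le1/20$ the following holds with $c_1=c_1(\epsilon)$ sufficiently large. Let $G$ be an $n$-vertex $\Delta$-regular graph with girth $g\ge c_1$ and $\Delta\ge c_1\ln n$, and let $q=\lceil(1+\epsilon)\Delta\rceil$. Let $X_0\in\mathcal Q$ be fixed and let $Y_0$ have law $\pi$.*

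*(a) For every coupling with look-ahead $\tau\le1/(6\epsilon)$, the coupling time exceeds $\exp(\Delta^{g/20})$ with probability at least $1-\exp(-\Delta^{g/20})$.*

*(b) If $\Delta\ge\ln^8n$, then some coupling with look-ahead $C_0/\epsilon$ has coupling time $O_\epsilon(\ln n)$ with probability at least $1-1/n$.*

These graphs are triangle-free, so they belong to the class studied in [8]. Hence no fixed amount of look-ahead allows the method of [8] to approach $q=\Delta$. There are such graphs with $n\le\Delta^g$ [6], and for them the time in (a) is at least $\exp(n^{1/20})$, although the mixing time is $O(\ln n)$.

Part (a) is the main result. Part (b), which shows that it is sharp, is a quantitative heat bath counterpart of the coupling in [10, 12]. Our proof of (b) is different from theirs and works with Lipschitz functions. It uses [1] for the burn-in, so it is not a new proof of rapid mixing.

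Behind both parts is the fact that the transportation distance caused by one disagreement decays like a constant times $e^{-(1-\Delta/q)t}$. The constant is bounded, but it is larger than one, because the initial colouring does not treat the two disagreeing colours alike. This early loss takes time of order $1/\epsilon$ to recover.

For the one-step argument actually used in [8], the constant $\alpha$ is already best possible.

**Proposition 1.2** *Fix $\epsilon>0$ and let $\Delta+2\le q\le(\alpha-\epsilon)\Delta$. There is a bipartite graph with maximum degree $\Delta$ and $O(\Delta^2)$ vertices for which the following holds with probability tending to one as $\Delta\to\infty$. A uniform $Y\in\mathcal Q$ differs at a single vertex from some $X\in\mathcal Q$ such that every coupling of one step of the discrete-time dynamics from $X$ and $Y$ increases their expected Hamming distance.*

Until Section 6 we assume the hypotheses of Theorem 1.1, with $c_1$ as large as the estimates require.

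## 2 Preliminaries

Put
$$x=\Delta/q,\qquad p=e^{-x},\qquad \omega=\min\{g,\Delta/\ln n\},\qquad\delta=\omega^{-1/3}.$$
Then $x\ge0.95$ and $\epsilon/2\le1-x\le\epsilon$. The notation $o(\cdot)$ refers to $\omega\to\infty$ with $\epsilon$ fixed. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\epsilon$, and always $\tau=O(1)$. The letter $C$ denotes an *absolute* constant, which may change from line to line.

A *configuration* is any $\sigma\in[q]^V$, proper or not. The dynamics can be started from any configuration. We write $H$ for Hamming distance, and $\sigma^{v,c}$ for $\sigma$ with $v$ recoloured $c$. For adjacent $v,w$ let
$$A(\sigma,w)=[q]\setminus\sigma(N(w)),\qquad a(\sigma,w)=|A(\sigma,w)|,\qquad A_v(\sigma,w)=[q]\setminus\sigma(N(w)\setminus\{v\}).$$

In *Jerrum's coupling* the copies share their clocks, and the new colours are maximally coupled by a fixed rule depending on the two available sets. If $w$ has $j$ disagreeing neighbours, then an update leaves $w$ disagreeing with probability at most
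$$j/\max\{a(X_t,w),a(Y_t,w)\}\le j/(q-\Delta).\tag{1}$$
Let $M$ be the adjacency matrix divided by $q-\Delta$. It is symmetric, with row sums at most $1/\epsilon$. If the copies initially disagree on $S$, then (1) gives
$$\Pr(X_t(w)\ne Y_t(w))\le(e^{tM}1_S)(w).\tag{2}$$
Also, $H(X_t,Y_t)$ is dominated by a pure birth process with rate $1/\epsilon$ per individual. At time $\tau$ each initial individual has a geometric number of descendants, with mean $O(1)$.

Say that $\sigma$ is *uniform at* $v$ if, for all distinct colours $c,c'$,

- (U1) $|a(\sigma,w)-pq|\le\delta\Delta$ for every $w\in N(v)$;
- (U2) the number of $w\in N(v)$ with $c\in A_v(\sigma,w)$ is within $\delta\Delta$ of $p\Delta$;
- (U3) the number of $w\in N(v)$ with $c,c'\in A_v(\sigma,w)$ is within $\delta\Delta$ of $p^2\Delta$;
- (U4) $c$ appears at most $\delta\Delta$ times on $N(v)$, and at most $2\Delta$ times at distance two from $v$.

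We will prove the next three lemmas in Sections 3, 4 and 5.

**Lemma 2.1** *Let $R=\lfloor\omega/100\rfloor$ and let $Y$ have law $\pi$. Given the colours at distance at least $R$ from $v$, the probability that $Y$ is not uniform at $v$ is $e^{-\Omega(\delta^2\Delta)}\le n^{-100}$.*

**Lemma 2.2** *Let $1/(12\epsilon)\le\tau\le1/(6\epsilon)$ and $\ell=\Delta^{g/10}$. There is a set $\mathcal G\subseteq\mathcal Q$ with $\pi(\mathcal G)\ge1-\exp(-\Delta^{g/16})$ such that the following holds. If $Y_0\in\mathcal G$, $X_0\in\mathcal Q$ and $H(X_0,Y_0)\ge\ell$, then under every coupling*
$$\Pr(H(X_\tau,Y_\tau)<\ell)\le\exp(-\Delta^{g/16}).$$

**Lemma 2.3** *Suppose that $\Delta\ge\ln^8n$, and put $h=\lceil\ln^2n\rceil$. Let $\mathcal S\subseteq\mathcal Q$ consist of colourings that are uniform at every vertex. Let $f:[q]^V\to[-n^{10},n^{10}]$ satisfy $|f(\sigma)-f(\sigma')|\le1$ whenever $H(\sigma,\sigma')=1$ and both are within distance $2h^2$ of $\mathcal S$. Suppose that the dynamics from $Y_0$ lies in $\mathcal S$ throughout $[0,2\tau]$ with probability at least $1-e^{-2h}$. Then for all $v,c,c'$,*
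$$|P_\tau f(Y_0^{v,c})-P_\tau f(Y_0^{v,c'})|\le Ce^{-(1-x)\tau}.$$

**Proof of Theorem 1.1(a)** We may let the copies move together from the coupling time on. A coupling with look-ahead $\tau$ also has look-ahead any multiple of $\tau$, so we may take $\tau$ in the range of Lemma 2.2.

Under $\pi$, a vertex has a specified colour with conditional probability at most $1/(q-\Delta)$, whatever the other colours are. Since $n\ge\Delta^{g/3}$, we have
$$\Pr(H(X_0,Y_0)<\ell)\le2^n(q-\Delta)^{-(n-\ell)}\le e^{-n}.$$
Every $Y_{i\tau}$ has law $\pi$. So the probability that $H(X_{i\tau},Y_{i\tau})<\ell$ for some $i\le k$ is at most $e^{-n}+2k\exp(-\Delta^{g/16})$. Take $k=\lceil\exp(\Delta^{g/20})\rceil$. □

**Proof of Theorem 1.1(b)** Choose $C_0$ so that the bound in Lemma 2.3 is at most $1/10$ for $\tau=C_0/\epsilon$. Define pseudometrics on $\mathcal Q$ by $\rho_0=H$ and
$$\rho_{k+1}(X,Y)=\min\mathbf E\,\rho_k(X_\tau,Y_\tau),$$
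where the minimum is over couplings of $P_\tau(X,\cdot)$ and $P_\tau(Y,\cdot)$. All of them are bounded by $n$. Let $B_k$ be the set of $Y\in\mathcal Q$ such that $\rho_k(Y,Y')>2^{-k}$ for some $Y'\in\mathcal Q$ with $H(Y,Y')=1$. Then $B_0=\emptyset$. We claim that for $k<k_0=\lceil10\ln n\rceil$,
$$\pi(B_{k+1})\le e^{O(\ln^5n)}\big(\pi(B_k)+e^{-\Omega(\delta^2\Delta)}\big).\tag{3}$$

Let $\mathcal S$ consist of the colourings that are uniform everywhere and at distance more than $20h^2$ from $B_k$. Suppose that $Y\in\mathcal S$, $Y'\in\mathcal Q$ and $H(Y,Y')\le20h^2$. We can pass from $Y$ to $Y'$ by recolouring each disagreeing vertex at most twice. First give each in turn an available colour that $Y'$ does not use on the disagreement set, and then give each its final colour. This path is proper and avoids $B_k$, so $2^k\rho_k(Y,Y')\le2H(Y,Y')$.

Let $\varphi:\mathcal Q\to\mathbb R$ be 1-Lipschitz for $2^k\rho_k$, translated so that $|\varphi|\le2^kn$. Put
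$$f(\sigma)=\min\{\varphi(Y')/4+H(\sigma,Y'):\ Y'\in\mathcal Q,\ H(\sigma,Y')\le10h^2\},$$
with $f(\sigma)=0$ if there is no such $Y'$. If $\sigma$ is at distance $d\le2h^2$ from some $Y\in\mathcal S$, then comparison with $Y$ shows that a minimiser has $H(\sigma,Y')\le3d$. It is therefore also a candidate at every configuration adjacent to $\sigma$. Hence $f$ satisfies the hypothesis of Lemma 2.3, and $f=\varphi/4$ on $\mathcal S$.

Suppose that two adjacent colourings $Y,Y'$ both satisfy the hypothesis on $Y_0$ in that lemma. Then $|P_\tau\varphi(Y)-P_\tau\varphi(Y')|\le4/10+o(1)$, and Kantorovich duality gives $\rho_{k+1}(Y,Y')\le2^{-k-1}$. By stationarity and Markov's inequality, the hypothesis fails on a set of measure at most $e^{2h}(1+2\tau n)\pi(\mathcal Q\setminus\mathcal S)$. A ball of radius $20h^2$ contains $e^{O(\ln^5n)}$ configurations. Together with Lemma 2.1, this proves (3).

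Since $g=O(\ln n)$, we have $\delta^2\Delta=\Omega(\ln^7n)$. So (3) gives $\pi(B_{k_0})\le n^{-10}$.

By [1, Theorem 1.1], for $q\ge(1+\epsilon)\Delta$ and $\Delta\ge\Delta_0(\epsilon)$ the discrete-time dynamics comes within variation distance $\eta$ of $\pi$ in $O(n\ln(2n/\eta))$ steps. Thus the ends of a stationary trajectory of $O(n\ln n)$ steps have joint law within $n^{-3}$ of $\pi\times\pi$. The triangle inequality along this trajectory gives $\mathbf E_{\pi\times\pi}\rho_{k_0}=O(n^{-2})$.

Now run $X_t$ and $Y_t$ independently for $O(\ln n)$ intervals of length $\tau$, until their joint law is within $O(n^{-3})$ of $\pi\times\pi$. In the next $k_0$ intervals use the couplings that minimise the expectations of $\rho_{k_0-1},\dots,\rho_0$ in turn. The final expected Hamming distance is $O(n^{-2})$. □

## 3 Estimating the available colours

Local uniformity estimates of this kind are due to Molloy [16] and Hayes [9]. We need a conditional form, so we include a proof. The use of square roots comes from Chen, Liu, Mani and Moitra [4].

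**Proof of Lemma 2.1** The ball of radius $R$ about $v$ is a tree whose leaves have fixed colours. For $u$ at depth $1,\dots,R-1$, let $\nu_u(c)/q$ be the probability that $u$ has colour $c$ in a uniform colouring of its own subtree, consistent with the leaves. Then $\nu_u\le q/(q-\Delta)=O(1)$.

Write $\langle\cdot\rangle$ for the average over $[q]$, and $\|\cdot\|$ for the associated $L^2$ norm. If $u$ has depth at most $R-2$ and $\bar\nu$ is the average of $\nu_y$ over its children $y$, the tree recursion gives
$$\nu_u=(1+O(1/\Delta))\,T(\bar\nu),\qquad T(\nu)=e^{-x\nu}/\langle e^{-x\nu}\rangle.$$

Let $z$ move linearly from $1$ to $\sqrt{\bar\nu}$, and write $T=T(z^2)$. By convexity $\langle z^2\rangle\le1$, so Jensen's inequality gives $T\le e^{x-xz^2}$. The derivative of $\sqrt T$ is $-x\sqrt T\,(z\dot z-\langle Tz\dot z\rangle)$. Its squared norm is at most
$$x^2\langle Tz^2\dot z^2\rangle\le xe^{x-1}\|\dot z\|^2\le x\|\dot z\|^2.$$
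Hence $\|\sqrt{T(\bar\nu)}-1\|\le\sqrt x\,\|\sqrt{\bar\nu}-1\|$. The function $(\sqrt\nu-1)^2$ is convex. So by induction $\|\sqrt{\bar\nu}-1\|=O(\lambda)$ at depths up to $R/2$, where $\lambda=x^{R/4}+1/\Delta=o(\delta)$.

At these depths $\langle e^{-x\bar\nu}\rangle=p+O(\lambda)$, and so
$$\sqrt{\nu_u(c)}=e^{x(1-\bar\nu(c))/2}+O(\lambda)\qquad\text{for each }c.$$
The map $z\mapsto e^{x(1-z^2)/2}$ fixes $1$ and is $\sqrt x$-Lipschitz. A second induction gives $\nu_u(c)=1+O(\lambda)$ for every $c$ at depths one and two.

Given the colour of $v$, the subtrees at its neighbours $w$ are independent, and $w$ has any specified colour with probability $O(1/q)$. Given the colour of $w$, its children are independent and take each other colour with probability $(1+o(\delta))/q$. The quantities in (U1)–(U3) therefore have the stated means, up to $o(\delta\Delta)$. The two counts in (U4) have means $O(1)$ and, given the colours on $N(v)$, at most $\Delta$.

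The bounded differences and Chernoff inequalities bound each failure probability by $e^{-\Omega(\delta^2\Delta)}$. As $\delta^2\Delta\ge\omega^{1/3}\ln n$, a union bound completes the proof. □

The number of neighbours of a vertex that have a given colour evolves like an infinite server queue. Put
$$\psi(t,j)=(1-e^{-t})^j\exp\{-x(1-e^{-t})\}.$$
Then $\psi(0,j)=1_{j=0}$, and
$$|\psi(t,j+1)-\psi(t,j)|\le e^{-t},\qquad|\psi(t,j)-p|\le(1+j)e^{-t}.\tag{4}$$
Run the dynamics from $Y_0\in\mathcal Q$. For adjacent $v,w$, let $J_s=J_s(w,c)$ count the vertices of $N(w)\setminus\{v\}$ with colour $c$ in $Y_s$. Thus $c\in A_v(Y_s,w)$ exactly when $J_s=0$.

**Lemma 3.1** *Let $c\ne Y_0(w)$ and $t\le\tau$. The drift of $\Psi_s=\psi(t-s,J_s)$, $0\le s\le t$, is always $O(1)$. Its expected absolute value is $o(1)+O(\Pr(Y_s\text{ is not uniform at }w))$.*

**Proof** Differentiation shows that the drift would vanish if $J_s$ increased at rate $x$ and decreased at rate $J_s$. The true rates are $O(1)$ and $J_s-O(J_s/\Delta)$. If $Y_s$ is uniform at $w$ and $Y_s(w)\ne c$, then (U1), (U2) and (U4) show that they are $x+o(1)$ and $J_s-o(1)$. Finally, $\Pr(Y_s(w)=c)=O(1/\Delta)$. □

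## 4 Bounding the distance from below

We now prove Lemma 2.2. Let $\mathrm{bad}(Y)$ count the vertices at which $Y$ is not uniform. If $\mathrm{bad}(Y)>\Delta^{g/12}$, then some $k=\lceil\Delta^{g/16}\rceil$ of these vertices are at pairwise distance more than $2R$. By Lemma 2.1 this has probability at most $n^{-99k}$ under $\pi$.

Let $\mathcal G$ be the set of $Y_0$ for which
$$\mathrm{bad}(Y_0)\le\Delta^{g/12},\qquad\int_0^\tau\mathbf E(\mathrm{bad}(Y_t)\mid Y_0)\,dt\le\tau\Delta^{g/12}+1.\tag{5}$$
Stationarity and Markov's inequality give $\pi(\mathcal G)\ge1-(1+\tau n)n^{-99k}\ge1-e^{-k}$. Both bounds in (5) are $o(\ell)$.

**Lemma 4.1** *Let $1\le|S|=O(\ell)$, and let $L_k$ be the set of vertices at distance $k$ from $S$. For each fixed $k$, $|L_k|=(1-o(1))|S|\Delta^k$.*

**Proof** Let $|U|\le\Delta^{g/8}$. For each vertex $w$, pair off its neighbours in $U$, leaving at most one over. The pairs form a multigraph on $U$. A cycle of length $j$ in it gives a closed non-backtracking walk of length $2j$ in $G$, so its girth is at least $g/2$. By the Moore bound it has at most $|U|(|U|^{5/g}+1)=o(\Delta|U|)$ edges.

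Now $\Delta|U|-|N(U)|$ is at most twice this number, so $|N(U)|=(1-o(1))\Delta|U|$. Apply this $k$ times, and discard the $O(|S|\Delta^{k-1})$ vertices at distance less than $k$ from $S$. □

The main step is to find a statistic that separates the two copies. As in Wilson's method [18], it is built from an approximate eigenfunction. The additional point is that we choose the colour that it counts separately on each branch, according to $Y_0$.

**Lemma 4.2** *Under the hypotheses of Lemma 2.2 there is a function $f$, 1-Lipschitz for $H$ and depending on at most $\ell\Delta^{O(1)}$ vertices, with $P_\tau f(X_0)-P_\tau f(Y_0)\ge1.01\ell$.*

**Proof** Let $S$ be the disagreement set. For $v\in S$ put $c_v=X_0(v)$ and $c'_v=Y_0(v)$. Then
$$\Pr(X_\tau(v)=c_v)-\Pr(Y_\tau(v)=c_v)\ge e^{-\tau}-O(1/\Delta).\tag{6}$$
If $|S|\ge2e^\tau\ell$, take $f$ to be the sum of $1_{\sigma(v)=c_v}$ over $\lceil2e^\tau\ell\rceil$ vertices of $S$. We may therefore assume that $\ell\le|S|<2e^\tau\ell$.

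Give each vertex of $L_k$, $k\ge1$, a *parent* among its neighbours in $L_{k-1}$. Call a child $w$ of $v\in S$ *special* if
$$c_v\in A_v(Y_0,w)\quad\text{and}\quad c'_v\notin A_v(Y_0,w).$$
A special child receives the label $c(w)=c_v$ and the weight $\phi(w)=-1$. Every other child of $v$ receives $c(w)=c'_v$ and $\phi(w)=1$.

Let $\theta\in(0,1)$ and $K$ be constants, to be chosen. A vertex $w\in L_2\cup\dots\cup L_K$ with parent $u$ receives $c(w)=c(u)$ and $\phi(w)=-\theta\phi(u)$. Define
$$f^*(\sigma)=\sum_{w\in L_1\cup\dots\cup L_K}\phi(w)1_{\sigma(w)=c(w)},\qquad f(\sigma)=f^*(\sigma)+\sum_{v\in S}1_{\sigma(v)=c_v}.$$
Then $f$ is 1-Lipschitz. Its expectations do not depend on the coupling, so we may compute them under Jerrum's. Note that $\mathbf EH(X_t,Y_t)=O(\ell)$.

Call an ordered pair $(u,w)$ of adjacent vertices *stray* at time $t$ if $u$ disagrees and is not the parent of $w$. There are $|S|\Delta^{j+1}$ walks of length $j+1$ from $S$, and $|L_{j+1}|$ of them always step from parent to child. By (2), Lemma 4.1 and dominated convergence, the expected number of stray pairs is at most
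$$\sum_{j\ge0}\frac{(\tau/(\epsilon\Delta))^j}{j!}\big(|S|\Delta^{j+1}-|L_{j+1}|\big)=o(\ell\Delta).\tag{7}$$

Let $F(t)=\mathbf E(f^*(X_t)-f^*(Y_t))$. Then $F(0)=0$ and
$$F'(t)=-F(t)+\mathbf E\sum_w\phi(w)\left[\frac{1_{c(w)\in A(X_t,w)}}{a(X_t,w)}-\frac{1_{c(w)\in A(Y_t,w)}}{a(Y_t,w)}\right].\tag{8}$$
The bracket is always $O(1/\Delta)$, and it vanishes if no neighbour of $w$ disagrees. Put $d_t(u,c)=1_{X_t(u)=c}-1_{Y_t(u)=c}$. If the parent $u$ is the only disagreeing neighbour of $w$, the bracket is within $O(1/\Delta^2)$ of
$$-d_t(u,c(w))\,\frac{1_{c(w)\in A_u(Y_t,w)}}{a(Y_t,w)}.\tag{9}$$
By (7), replacing every bracket by (9) changes (8) by $o(\ell)$.

We now group the terms by parent. Suppose that $u\in L_1\cup\dots\cup L_{K-1}$ and that $Y_t$ is uniform at $u$. By (U1) and (U2), its children contribute
$$(\theta x+o(1))\,\phi(u)\,d_t(u,c(u)),$$
with an error $O(1/\Delta)$ for each stray pair $(u,w)$. If $Y_t$ is not uniform at $u$, the error is $O(1)$. Also $|\phi(u)|=\theta^{K-1}$ on $L_K$. Therefore
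$$F'(t)=-(1-\theta x)F(t)+\Gamma(t)+O(\theta^K\ell)+o(\ell)+O(\mathbf E\,\mathrm{bad}(Y_t)),\tag{10}$$
where $\Gamma(t)$ is the contribution of $L_1$. The constant in $O(\theta^K\ell)$ does not depend on $\theta$ or $K$.

It remains to estimate $\Gamma$. Let $I_v(t)$ indicate that $v\in S$ has not been updated by time $t$. While $I_v(t)=1$, we have $-\phi(w)d_t(v,c(w))=1$ for every child $w$. The probability that $v$ has been updated and has colour $c_v$ or $c'_v$ in either copy is $O(1/\Delta)$. So, up to errors whose integral over $[0,\tau]$ is $o(\ell)$,
$$\Gamma(t)=\frac1{pq}\sum_{v\in S}\mathbf E\,I_v(t)\Big[\sum_{w}1_{c'_v\in A_v(Y_t,w)}+\sum_{w\text{ special}}\big(1_{c_v\in A_v(Y_t,w)}-1_{c'_v\in A_v(Y_t,w)}\big)\Big],$$
where $w$ ranges over the children of $v$. Up to such errors, the first inner sum contributes $xe^{-t}|S|$, by (U2), (5) and Lemma 4.1.

For the second, note that $Y_0(w)=X_0(w)\notin\{c_v,c'_v\}$, since both colourings are proper. Let $c\in\{c_v,c'_v\}$. The martingale $e^sI_v(s)$ never jumps at the same time as $J_s(w,c)$. Multiplying it by the process $\Psi_s$ of Lemma 3.1, we get
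$$\mathbf E\big(I_v(t)1_{c\in A_v(Y_t,w)}\big)=e^{-t}\psi(t,J_0(w,c))+o(1)+O\Big(\int_0^\tau\Pr(Y_s\text{ is not uniform at }w)\,ds\Big).$$
If $w$ is special then $J_0(w,c_v)=0$ and $J_0(w,c'_v)\ge1$. The main terms for the two colours then differ by at least
$$e^{-t}(\psi(t,0)-\psi(t,1))=e^{-2t}e^{-x(1-e^{-t})}\ge e^{-(2+x)t}.$$
By (U2), (U3), (5) and Lemma 4.1, there are $(p-p^2+o(1))\Delta|S|$ special vertices. Hence, again up to errors with integral $o(\ell)$,
$$\Gamma(t)\ge|S|\big(xe^{-t}+x(1-p)e^{-(2+x)t}\big).$$

Solving (10) and adding (6), we find that $(P_\tau f(X_0)-P_\tau f(Y_0))/|S|$ is at least
$$e^{-\tau}+\int_0^\tau e^{-(1-\theta x)(\tau-t)}\big(xe^{-t}+x(1-p)e^{-(2+x)t}\big)\,dt-O(\theta^K)-o(1).$$
At $\theta=1$ the first two terms add up to
$$e^{-(1-x)\tau}\left[1+\frac{x(1-p)}{1+2x}\big(1-e^{-(1+2x)\tau}\big)\right].\tag{11}$$
Since $x\ge0.95$ and $\tau\ge5/3$, the square bracket is at least $1.199$. Since $(1-x)\tau\le1/6$, the whole expression exceeds $1.014$. Choose $\theta$ close enough to $1$, and then $K$ large enough. □

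(The derivative of (11) at $\tau=0$ is $x(2-p)-1$, which vanishes when $q/\Delta$ is Molloy's constant.)

**Proof of Lemma 2.2** Let $W$ be the set of vertices on which $f$ depends, and consider the martingale $P_{\tau-t}f(X_t)$. By (2), an update at $v$ changes it by at most $b_v=(e^{\tau M}1_W)(v)$. We have $\max_vb_v=O(1)$ and $\sum_vb_v=O(|W|)$. So the jumps are $O(1)$ and the predictable quadratic variation is $O(|W|)$. The Bernstein–Freedman inequality [7], in its continuous-time form, gives
$$\Pr\big(|f(X_\tau)-P_\tau f(X_0)|>\ell/200\big)\le2\exp\{-\Omega(\ell^2/(|W|+\ell))\}\le\tfrac12\exp(-\Delta^{g/16}).$$
The same holds for $Y_\tau$. These bounds involve only the marginal laws. Outside the two exceptional events, $H(X_\tau,Y_\tau)\ge f(X_\tau)-f(Y_\tau)\ge\ell$. □

## 5 Bounding the distance from above

We turn to Lemma 2.3, and assume its hypotheses. We first show that the mixed second differences of $P_rf$ decay at a rate independent of $\epsilon$. This will let us average over the colours that block a disagreement.

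Call a probability *negligible* if it is $e^{-\Omega(h)}$. Such events contribute $o(1)$ to expectations of quantities bounded by $n^{O(1)}$. A colouring is *safe* if the dynamics from it lies in $\mathcal S$ throughout $[0,\tau]$ with probability at least $1-e^{-h}$. By Markov's inequality, for each $t\le\tau$ the colouring $Y_t$ is safe except with probability $e^{-h}$.

A configuration is *tame* if it is within distance $2h$ of a safe colouring. The birth process of Section 2 shows that, except with negligible probability, the following hold throughout $[0,\tau]$:

- the dynamics from a tame configuration stays within distance $h^2$ of $\mathcal S$;
- Jerrum's coupling from a single disagreement has at most $h$ disagreements.

Since $h^2=o(\Delta)$ and $g\ge5$, configurations within distance $2h^2$ of $\mathcal S$ satisfy (U1)–(U3) with errors $o(\Delta)$. In particular they have $a(\sigma,w)-1\ge\Delta/3$ for all $w$.

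**Lemma 5.1** *Start Jerrum's coupling from two tame configurations at distance one, and let $H_r$ be their distance at time $r\le\tau$. Then $(\mathbf EH_r^4)^{1/4}\le Ce^{0.65r}$.*

**Proof** Stop the process if either property above fails. Before then, we sum over $w$ the probability that an update leaves $w$ disagreeing.

Two vertices have at most one common neighbour. So by (1), the vertices with two or more disagreeing neighbours contribute $O(H^2/\Delta)=o(H)$. If $u$ is the only disagreeing neighbour of $w$, then $w$ contributes only when $A_u(\sigma,w)$ contains one of the two colours of $u$. By (U1)–(U3) the sum is at most $(x(2-p)+o(1))H\le1.64H$.

Each disagreeing vertex is updated at rate one. Hence the drift of $H^4$ is at most $2.56H^4+25H^3\le2.6H^4+C$. □

**Lemma 5.2** *Let $\xi$ be a pair of tame configurations differing only at $u$, and let $z\ne u$. Let $\xi'$ be a pair of tame configurations obtained by giving $z$ one new colour in both. The laws at time $r\le\tau$ of Jerrum's coupling from $\xi$ and from $\xi'$ are within variation distance $C(1+r)e^{-r}$.*

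**Proof** For a pair $\zeta$ that agrees at $y$, let $\zeta+(y,c)$ be the state in which $y$ also carries the colour $c$, in both copies. Both colours of $y$ are then unavailable to its neighbours until $y$ is next updated.

Let $F$ be a $[0,1]$-valued function of the state at time $r$. Let $\gamma_t(\zeta)$ be its expectation when the state at time $t$ is $\zeta$. The pairs $\xi$ and $\xi'$ become equal when each receives the other's colour at $z$. So it is enough to prove that, for every $c$,
$$|\gamma_0(\xi+(z,c))-\gamma_0(\xi)|\le(1+6r)e^{-r}+o(1).\tag{12}$$

Call $w$ *clean* if none of its neighbours disagrees. Its available set $A(w)$, of size $a(w)$, is then the same in both copies. For clean $w$ and $c\in A(w)$ put
$$k_t(\zeta;w,c)=\gamma_t(\zeta^{w,c})-\frac1{a(w)}\sum_{b\in A(w)}\gamma_t(\zeta^{w,b}),$$
where $w$ is recoloured in both copies. Otherwise put $k_t=0$.

Let $(\zeta_s)$ be the coupling started from $\zeta$ at time $t$. The martingale $\gamma_s(\zeta_s)$ has expected quadratic variation at most one, so
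$$\mathbf E\int_t^r\frac1q\sum_{w,c}k_s(\zeta_s;w,c)^2\,ds\le1.$$
Define
$$\mathcal E_t(\zeta;y,c)=\mathbf E\int_t^r\frac1q\sum_{w\in N(y)}k_s(\zeta_s;w,c)^2\,ds.$$
The sets $N(y)$, $y\in N(z)$, overlap only in $z$. Hence
$$\sum_c\mathcal E_t(\zeta;y,c)\le1,\qquad\sum_{y\in N(z)}\mathcal E_t(\zeta;y,c)\le1+r.\tag{13}$$

*The effect of one extra colour.* Let $T$ be the first update time of $y$ after $t$. Modify $(\zeta_s)$ by forbidding $c$ at the clean neighbours of $y$ until time $T$. The likelihood ratio $\Lambda_s$ of this modification is a martingale. Each update of such a neighbour $w$ with $c\in A(w)$ multiplies it by $0$ if $c$ is chosen, and by $a(w)/(a(w)-1)$ otherwise. Thus $\mathbf E\Lambda_s^2=O(1)$. Computing its covariation with $\gamma_s(\zeta_s)$ gives
$$\mathbf E(F\Lambda_r)-\gamma_t(\zeta)=-\mathbf E\int_t^{T\wedge r}\Lambda_s\sum_{w\in N(y)}\frac{k_s(\zeta_s;w,c)}{a(w)-1}\,ds,$$
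where only clean $w$ contribute.

The modified process differs from the process started at $\zeta+(y,c)$ in two ways. First, $y$ carries no extra colour, which matters at time $r$ only if $T>r$. Second, the updates at unclean neighbours of $y$ differ. If such a vertex has $j$ disagreeing neighbours, the two update laws are within variation distance $O(j/\Delta)$. Each disagreeing vertex is adjacent to at most one neighbour of $y$. So the two processes can be coupled to make the same updates, except with probability $O(H(\zeta)/\Delta)$, where $H(\zeta)$ counts the disagreements of $\zeta$. Therefore
$$|\gamma_t(\zeta+(y,c))-\gamma_t(\zeta)|\le e^{-(r-t)}+O\Big(\frac{H(\zeta)}\Delta\Big)+\mathbf E\int_t^{T\wedge r}\Lambda_s\sum_{w\in N(y)}\frac{|k_s(\zeta_s;w,c)|}{a(w)-1}\,ds.\tag{14}$$
By Cauchy–Schwarz, the last term is $O(\mathcal E_t(\zeta;y,c)^{1/2})$.

*Averaging over the neighbours of $z$.* Let $y$ be clean, and let $\bar{\mathcal E}_t(\zeta;y)$ be the average of $\mathcal E_t(\zeta^{y,b};y,c)$ over $b\in A(y)$. Put $\bar{\mathcal E}_t=0$ for unclean $y$. We have $\zeta^{y,c}+(y,b)=\zeta^{y,b}+(y,c)$. Apply (14) to both sides, average over $b$, and use the first inequality in (13). This gives
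$$|k_t(\zeta;y,c)|\le2e^{-(r-t)}+O\big(H(\zeta)/\Delta+\Delta^{-1/2}+\bar{\mathcal E}_t(\zeta;y)^{1/2}\big).\tag{15}$$

Let $(\xi_t)$ be the coupling started from $\xi$, and let $n_y(s)$ count the updates of $y$ up to time $s$. The average defining $\bar{\mathcal E}_t$ is over the outcomes of an update at $y$, and these updates occur at rate one. By the Markov property,
$$\mathbf E\int_0^r\sum_{y\in N(z)}\bar{\mathcal E}_t(\xi_t;y)\,dt\le\mathbf E\sum_{y\in N(z)}\int_0^r\frac{n_y(s)}q\sum_{w\in N(y)}k_s(\xi_s;w,c)^2\,ds=O(\Delta^{1/2}).\tag{16}$$
For the last bound, use the second inequality in (13) where $n_y(s)\le\Delta^{1/2}$. Elsewhere use $|k_s|\le1$ and $\mathbf En_y(r)^2=O(1)$.

Finally, apply (14) to $\xi$ at the vertex $z$ and time $0$, and substitute (15). By Cauchy–Schwarz and (16), the $O(\cdot)$ terms contribute $O(\Delta^{-1/4})$. Outside a negligible event $a(y)-1\ge\Delta/3$, and $\mathbf E(\Lambda_t1_{T>t})=e^{-t}$. So the remaining terms contribute at most
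$$e^{-r}+\int_0^re^{-t}\cdot6e^{-(r-t)}\,dt+o(1).$$
This proves (12). □

**Lemma 5.3** *Let $u\ne z$ and $r\le\tau$, and suppose that $\sigma,\tilde\sigma$ differ only at $z$. If the four configurations below are tame, then*
$$\big|P_rf(\sigma^{u,c})-P_rf(\sigma^{u,c'})-P_rf(\tilde\sigma^{u,c})+P_rf(\tilde\sigma^{u,c'})\big|\le Ce^{-r/12}.$$

**Proof** Consider the difference between the values of $f$ on the two copies of Jerrum's coupling at time $r$. The left side compares its expectations under the two laws in Lemma 5.2. Outside a negligible event this difference is at most $H_r$ in absolute value. Couple the two laws maximally. Hölder's inequality and Lemma 5.1 give the bound $Ce^{0.65r}((1+r)e^{-r})^{3/4}\le Ce^{-r/12}$. □

**Lemma 5.4** *Let $\eta=\Omega(1)$, and let $\Phi$ be a function on configurations with $|\Phi|\le2n^{10}$. Suppose that, within distance $h$ of the safe colourings, $\Phi$ is $O(1)$ and differs by at most $\eta$ between adjacent configurations. Then for adjacent $v,w$, for $c\ne Y_0(w)$ and for $t\le\tau$,*
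$$\big|\mathbf E\big(1_{c\in A_v(Y_t,w)}\Phi(Y_t)\big)-\psi(t,J_0(w,c))\,\mathbf E\Phi(Y_t)\big|\le C(1+J_0(w,c))\eta.$$

**Proof** Let $\Psi_s$ be as in Lemma 3.1, and let $\Phi_s$ be the martingale $P_{t-s}\Phi(Y_s)$. We must bound $|\mathbf E(\Psi_t\Phi_t)-\Psi_0\Phi_0|$. The drift of $\Psi_s$ contributes $o(1)$. The rest comes from simultaneous jumps, which occur only when $J_s$ changes.

Outside a negligible event, $J_s$ increases at rate at most $2$. It decreases at a rate between $J_s/2$ and $J_s$. So it changes at expected rate at most $C(1+J_0)$.

At such a change, $\Psi_s$ moves by at most $e^{-(t-s)}$, by (4). To bound the move of $\Phi_s$, run Jerrum's coupling for time $t-s$ from the states before and after the change. The first copy ends with the law of $Y_t$, so it is safe except with negligible probability. By Lemma 5.1, the move is at most $C\eta e^{0.65(t-s)}$, apart from a term of negligible expectation. The lemma follows since $\int_0^te^{-0.35(t-s)}ds\le3$. □

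**Proof of Lemma 2.3** Put $f_t=P_{\tau-t}f$ and $\eta_t=e^{-(\tau-t)/12}$. Define
$$D_t(\sigma;v,c,c')=f_t(\sigma^{v,c})-f_t(\sigma^{v,c'}),\qquad m(t)=\max_{v,c,c'}|\mathbf ED_t(Y_t;v,c,c')|.$$
We have to bound $m(0)$. Within distance $h$ of the safe colourings, $D_t=O(1)$ by Lemma 5.1. There, by Lemma 5.3, recolouring one vertex changes $D_t$ by at most $C\eta_t$. Since $\eta_t=\Omega(1)$, terms $o(1)$ can be absorbed into $C\eta_t$.

Fix $v,c,c'$. For $w\in N(v)$, let $\mu_w$ and $\mu_w^c$ be the uniform distributions on $A(\sigma,w)$ and $A(\sigma^{v,c},w)$. By the backward equation for $f_t$, the drift of $D_t(Y_t;v,c,c')$ at $Y_t=\sigma$ is
$$D_t+\sum_{w\in N(v)}\sum_b\Big[(\mu_w-\mu_w^c)(b)\,f_t((\sigma^{v,c})^{w,b})-(\mu_w-\mu_w^{c'})(b)\,f_t((\sigma^{v,c'})^{w,b})\Big].$$
For safe $\sigma$, each signed measure here has total mass zero and norm at most $C/\Delta$. By Lemma 5.3 we may replace both values of $f_t$ by $f_t(\sigma^{w,b})$, at a total cost of $C\eta_t$. The drift is thus within $C\eta_t$ of
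$$D_t+\sum_{w\in N(v)}\frac{1_{c\in A_v(\sigma,w)}\Phi_{w,c}(\sigma)-1_{c'\in A_v(\sigma,w)}\Phi_{w,c'}(\sigma)}{|A_v(\sigma,w)|-1},\tag{17}$$
where $\Phi_{w,c}(\sigma)$ is the average of $D_t(\sigma;w,c,b)$ over $b\in A_v(\sigma,w)$. By (U1), the denominators may be replaced by $pq$ at a cost of $o(1)$.

We apply Lemma 5.4 twice. First,
$$\mathbf E\Phi_{w,c}(Y_t)=\frac1{pq}\sum_{b\ne Y_0(w)}\mathbf E\big(1_{b\in A_v(Y_t,w)}D_t(Y_t;w,c,b)\big)+o(1).$$
Since $\sum_bJ_0(w,b)<\Delta$, the lemma gives $|\mathbf E\Phi_{w,c}(Y_t)|\le C(m(t)+\eta_t)$.

Second, $\Phi_{w,c}$ itself satisfies the hypothesis of the lemma with $\eta=C\eta_t$, because a change in $A_v(\sigma,w)$ caused by one recolouring alters the average by $O(1/\Delta)$. Using (4), we obtain for $c\ne Y_0(w)$
$$\big|\mathbf E\big(1_{c\in A_v(Y_t,w)}\Phi_{w,c}(Y_t)\big)-p\,\mathbf E\Phi_{w,c}(Y_t)\big|\le C(1+J_0(w,c))\big(e^{-t}m(t)+\eta_t\big).$$
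The same holds for $c'$.

By (U4), only $o(\Delta)$ neighbours $w$ have $Y_0(w)\in\{c,c'\}$, and $\sum_w(1+J_0(w,c))\le3\Delta$. Also $\Phi_{w,c}-\Phi_{w,c'}=D_t(\cdot\,;w,c,c')$. Taking expectations in (17), we get
$$\Big|\frac d{dt}\mathbf ED_t-\mathbf ED_t\Big|\le(x+Ce^{-t})\,m(t)+C\eta_t.$$
Since $m(\tau)\le2$, it follows that
$$m(t)\le B(t):=2e^{-(\tau-t)}+\int_t^\tau e^{-(s-t)}\big((x+Ce^{-s})m(s)+C\eta_s\big)\,ds.$$
Then $-B'\le(x-1+Ce^{-t})B+C\eta_t$ and $B(\tau)=2$. Gronwall's inequality gives
$$m(0)\le Ce^{-(1-x)\tau}+C\int_0^\tau e^{-(1-x)s}e^{-(\tau-s)/12}\,ds\le Ce^{-(1-x)\tau},$$
where the last step uses $1-x\le1/20$. □

## 6 A bipartite example

**Proof of Proposition 1.2** The function $ye^{-1/y}$ is increasing and equals $1$ at $y=\alpha$. So $qe^{-\Delta/q}\le(1-2/D)\Delta$ for some integer $D=D(\epsilon)\ge3$.

Join a vertex $v$ to $\Delta$ new vertices, and divide these as evenly as possible into classes $W_1,\dots,W_D$. Join each $W_i$ completely to a new set $U_i$ of $\Delta-1$ vertices. This graph is bipartite and has maximum degree $\Delta$.

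In a uniform colouring $Y$, condition on the colours of $v$ and $N(v)$, and choose a colour $c$ that does not appear there. The vertices of the sets $U_i$ are then independent, and each is uniform on a list of at least $q-\lceil\Delta/D\rceil\ge\Delta/2$ colours. So $c$ is absent from the whole graph with probability at least $e^{-3D}$.

The expected number of colours missing from $U_i$ is at most $\lceil\Delta/D\rceil+q(1-1/q)^{\Delta-1}$. By the bounded differences inequality, with probability tending to one we have $a(Y,w)<\Delta$ for all $w\in N(v)$.

Take $\Delta$ disjoint copies of this graph, with $n$ vertices in all. With probability tending to one, both events hold in some copy. In that copy put $X=Y^{v,c}$ and
$$f(\sigma)=1_{\sigma(v)=c}-\sum_{w\in N(v)}1_{\sigma(w)=c}.$$
This function is 1-Lipschitz. After one step, under any coupling, the expected difference between its values on the two colourings is
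$$1-\frac1n+\frac1n\sum_{w\in N(v)}\frac1{a(Y,w)}>1.\qquad□$$
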